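# The Cost of the First Atoms in Quantum Sparse Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many queries to a state-preparation unitary and its inverse are needed to find $k$ of the $K$ atoms that support a sparse quantum state. In an orthonormal dictionary, one query finds an atom. Consider instead a known dictionary with $m$ atoms and small mutual incoherence $\mu$, and states whose nonzero coefficients have equal modulus. We show that the worst-case cost is governed by $\rho=\log m/\log\mu^{-2}$. For fixed non-integer $\rho>1$ and $\mu\le K^{-c_\rho}$, it is
$$\widetilde\Theta\big(k^{2/(r+2)}K^{r/(r+2)}\big),\qquad r=\lfloor\rho\rfloor .$$
When $\rho\gg\log K$ and $\mu$ is superpolynomially small in $K\rho$, worst-case recovery is all-or-nothing: $(1-\delta)K\rho$ queries find no atom, while $(1+\delta)K\rho$ plain copies find every atom. The hard dictionaries are explicit and meet the hypotheses of Quantum Orthogonal Matching Pursuit. In dimension $N$, with $m\le2N$ and $K\le2^{\sqrt{\log N}}$, a single iteration at residual norm $\epsilon$ needs $\Omega\big(K\log N/(\epsilon\log(K\log N))\big)$ queries, however it is implemented. We obtain similar bounds for preparing the coefficient state and for testing sparsity.

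## I. Introduction

Sparsity can make pure-state tomography affordable. A general state in $\mathbb C^N$ takes $\widetilde\Theta(N/\epsilon)$ state-preparation queries to learn to error $\epsilon$ [2]. Bellante, Vanerio, and Zanero [1] showed that a combination of $K$ atoms from an incoherent dictionary of size $m$ can take far fewer. Their Quantum Orthogonal Matching Pursuit (QOMP) collects the support one atom at a time. With constant incoherence margin and conditioning, it spends $\widetilde O(\sqrt{Km}/\epsilon)$ state queries per atom. They observe that this falls short of what orthonormal bases allow, and they ask for optimal algorithms for general incoherent dictionaries.

The gap is widest at the start of the pursuit. In an orthonormal basis, measuring one copy returns an atom of the support, and a known rotation turns the state into its coefficient vector. Any $K$ atoms of an incoherent dictionary are nearly orthonormal, so one might expect these tasks to stay cheap. The tomography lower bound does not rule this out, because it charges for estimating coefficients and holds even when the support is given. This leads to the question:

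> *Can a pursuit algorithm find its first atoms much more cheaply than the whole support?*

*This work.* The answer depends on how overcomplete the dictionary is. Our contributions are the following:

(i) We construct dictionaries in which finding $k$ atoms takes $\Omega(r\,k^{2/(r+2)}K^{r/(r+2)})$ queries, for every integer $r\ge1$ (Theorem 6).

(ii) We match the exponents for fixed $r$, in all sufficiently incoherent dictionaries of the corresponding size, for coefficients of equal modulus (Theorems 12 and 13).

(iii) For such coefficients, we locate a sharp all-or-nothing threshold in very large, very incoherent dictionaries (Theorem 14).

(iv) We derive limits on any improvement of the individual steps of QOMP (Corollary 15).

*Outline.* Section III defines the problem and summarizes the results. Section IV proves the lower bound. Section V recalls algorithmic tools, and Section VI gives the algorithm. Section VII derives the tight bounds, and Section VIII returns to QOMP.

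## II. Notation

We write $[n]=\{1,\dots,n\}$. Norms are Euclidean or operator norms, and logarithms are binary. Operators act as the identity on tensor factors that are not mentioned.

A dictionary $D$ is a list of unit vectors $d_j$, called atoms. Its mutual incoherence is $\max_{i\ne j}|\langle d_i,d_j\rangle|$. The matrix $D_\Lambda$ has the columns $d_j$, $j\in\Lambda$. If the incoherence is at most $\mu$, Gershgorin's theorem gives
$$\|D_\Lambda^\dagger D_\Lambda-I\|\le|\Lambda|\mu .\tag{1}$$

A *query* is one use of $U_s$, $U_s^\dagger$, or a controlled version, where $U_s$ maps the all-zero state to the target $s$. Algorithms must work for every such $U_s$. They know the dictionary, and all other operations are free. Our lower bounds therefore hold in both access models of [1] for the dictionary, with any number of dictionary queries.

## III. Partial support recovery

### A. The problem

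A state is *flat $K$-sparse* if it is proportional to $\sum_{j\in\Lambda}z_jd_j$, with $|\Lambda|=K$ and all $|z_j|=1$. We always have $K\mu\le1/2$, so (1) makes the support $\Lambda$ unique.

**Definition 1** (Partial support recovery). *Given queries to a flat $K$-sparse state, output $k$ distinct elements of its support with probability at least $2/3$. Let $Q_k(K,m,\mu)$ be the query complexity of this task, maximized over dictionaries of any dimension with at most $m$ atoms and incoherence at most $\mu$. The overcompleteness exponent is $\rho=\log m/\log\mu^{-2}$.*

This is the task that the first $k$ iterations of a successful pursuit perform.

### B. Earlier work

Sen [3] gives near-optimal tomography of states that are sparse in a fixed basis. Arunachalam and Dutt [4] reduce tomography of bounded-extent states to repeatedly finding one correlated atom. All-or-nothing transitions are known in classical sparse regression [5]. We know of no earlier lower bound, growing with $K$, for finding a single atom from state-preparation queries. Sample-to-query lifting [6] loses a square root, so it cannot reach the threshold proved here.

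Several of our ingredients are borrowed. Polynomial phases are a standard source of incoherent dictionaries [7], and their design properties yield copy lower bounds for testing [8]. We use the adversary method for unitary oracles [9], with linear weights as in the $k$-sum bound [10] and a set register as in the recording method [11].

For $r=1$, our exponents are those of finding many collisions in a random function [12, 13]. The algorithm for $k=1$ is a version of Ambainis's walk [14]. For general $k$ we use quantum annealing [15], spectral gap amplification [16], and a perturbation argument in the style of Holley and Stroock [17].

### C. Summary of the results

***A staircase of exponents.*** For fixed non-integer $\rho>1$ and $\mu\le K^{-c_\rho}$, Theorem 13 determines $Q_k$ up to a factor $O(\log^4K)$. Omitting logarithms, the costs are:

| Dictionary | First atom | First $k$ atoms |
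|---|---|---|
| orthonormal | $1$ | $k$ |
| $1<\rho<2$ | $K^{1/3}$ | $k^{2/3}K^{1/3}$ |
| $2<\rho<3$ | $K^{1/2}$ | $k^{1/2}K^{1/2}$ |
| $r<\rho<r+1$ | $K^{r/(r+2)}$ | $k^{2/(r+2)}K^{r/(r+2)}$ |

Intuitively, each copy of $s$ holds one of the $K$ atoms. An atom can be named once $r+1$ registers hold it, and in the hard dictionaries smaller coincidences cannot even be recognized.

***All or nothing.*** If $\rho/\log K\to\infty$ and $\log(1/\mu)/\log(K\rho)\to\infty$, then $Q_k=(1+o(1))K\rho$ for every $k$ (Theorem 14). One atom costs as much as all of them, and inverse queries do not improve even the leading constant.

***Limits for QOMP.*** The lower bound persists in the regime $m=O(N)$ emphasized in [1]. It gains a factor $1/\epsilon$ when the residual has norm $\epsilon$ (Corollary 15).

## IV. Partial support recovery is hard

### A. The hard instances

Fix integers $K\ge2$, $r\ge1$, $L\ge100K^3r^2$ and a prime $p\ge Kr^2L$. Put
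$$\omega=e^{2\pi \mathrm i/p},\qquad \xi=\sqrt{K/L}\le\frac1{10Kr}.$$
Choose disjoint sets $A_1,\dots,A_K\subset\mathbb F_p$ of size $L$. The $i$-th *block* $\mathcal P_i$ consists of the polynomials
$$f=aX^{r+1}+b_rX^r+\dots+b_0,\qquad a\in A_i,\quad b_0,\dots,b_r\in\mathbb F_p .$$
Define $d_f=p^{-1/2}\sum_{x\in\mathbb F_p}\omega^{f(x)}|x\rangle$. The constant term only changes the phase of $d_f$.

The dictionary $D(K,r,L,p)$ consists of the $KLp^r$ vectors $d_f$ with $b_0=0$, and one more atom $d_\star$ orthogonal to $\mathbb C^p$. Weil's bound [18] states that $|\sum_x\omega^{g(x)}|\le(\deg g-1)\sqrt p$ whenever $1\le\deg g<p$. The incoherence is therefore at most $r/\sqrt p\le\xi/K$.

Draw $f_i\in\mathcal P_i$ uniformly and independently, and call the corresponding $K$ atoms *planted*. For $\epsilon\in(0,1]$, let
$$\tilde s=\frac1{\sqrt K}\sum_{i=1}^Kd_{f_i},\qquad s=\sqrt{1-\epsilon^2}\,d_\star+\epsilon\frac{\tilde s}{\|\tilde s\|}.\tag2$$
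For $\epsilon=1$, this state is flat $K$-sparse. By (1), normalizing $\tilde s$ moves it by at most $\xi$.

Let the all-zero state $|{\perp}\rangle$ be orthogonal to $\mathbb C^p$ and to $d_\star$. We use the self-inverse oracle
$$U_s=I-2uu^\dagger,\qquad u=(|{\perp}\rangle-s)/\sqrt2 .$$

### B. The adversary operator

Fix a nonempty set of blocks $G\subseteq[K]$, of size $h$. Let $\mathcal L_G$ be the space of complex functions of $(f_i)_{i\in G}$, with the inner product given by the uniform average.

A *coloring* of a set $S\subseteq\mathbb F_p$ is a partition $\mathbf S=(S_i)_{i\in G}$ of $S$ into possibly empty parts. It is *admissible* if every $|S_i|\le r$. Define
$$\chi_{\mathbf S}=\prod_{i\in G}\prod_{x\in S_i}\omega^{f_i(x)}\in\mathcal L_G .$$

**Lemma 2** (Orthogonality).

1. *For every fixed choice of the leading coefficients $(a_i)_{i\in G}$, the functions $\chi_{\mathbf S}$, over all admissible colorings of all sets, are orthonormal with respect to the remaining coefficients.*
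2. *Fix $i\in G$. For numbers $\gamma_{x,\mathbf S}$ indexed by admissible $\mathbf S$ and $x\notin S_i$,*
$$\Big\|\sum\gamma_{x,\mathbf S}\,\omega^{-f_i(x)}\chi_{\mathbf S}\Big\|^2\le\frac pL\sum|\gamma_{x,\mathbf S}|^2 .$$

*Proof.* By Newton's identities, a multiset of at most $n<p$ elements of $\mathbb F_p$ is determined by its power sums of orders $0,\dots,n$.

1) As a function of the lower coefficients, $\chi_{\mathbf S}$ is a phase times an additive character. The frequencies of this character are the power sums of orders $0,\dots,r$ of the sets $S_i$. These determine $\mathbf S$.

2) First let $a_i$ be uniform on all of $\mathbb F_p$, and fix the other leading coefficients. Suppose that $(x,\mathbf S)$ and $(x',\mathbf S')$ have the same frequencies. Then $S_j=S'_j$ for $j\ne i$. The multisets $S_i+\{x'\}$ and $S_i'+\{x\}$ have at most $r+1$ elements and equal power sums of orders $0,\dots,r+1$, so they coincide. Since $x\notin S_i$, we get $x=x'$ and $S_i=S_i'$.

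The functions in the sum are therefore orthonormal. Restricting $a_i$ to $A_i$ multiplies the average of a nonnegative function by at most $p/L$. ∎

Let $\mathcal R$ have the orthonormal basis $|S\rangle$, $S\subseteq\mathbb F_p$. Define $J:\mathcal R\to\mathcal L_G$ by
$$J|S\rangle=h^{-|S|/2}\sum_{\mathbf S\text{ admissible coloring of }S}\chi_{\mathbf S}.$$
Let $J_i$ be the same sum restricted to $|S_i|=r$, and let $\bar J=h^{-1}\sum_{i\in G}J_i$.

By Lemma 2, the operators $J$, $J-J_i$ and $J-\bar J$ have norm at most one. Also, $J_i^\dagger J_i$ is diagonal, and its entry at $S$ is at most $\beta_h(|S|)$, where
$$\beta_h(n)=\Pr[\mathrm{Bin}(n,1/h)=r].$$

Let $C_i:\mathcal L_G\to\mathbb C^p\otimes\mathcal L_G$ be multiplication by the vector $d_{f_i}$, and let $C=h^{-1/2}\sum_{i\in G}C_i$. The counterpart of $C$ on $\mathcal R$ is
$$B|S\rangle=p^{-1/2}\sum_{x\notin S}|x\rangle|S\cup\{x\}\rangle .$$

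**Lemma 3** (Adding and removing a point). *On the span of the sets of size at most $Kr$,*
$$\Big\|JB-h^{-1/2}\sum_{i\in G}C_i(J-J_i)\Big\|\le\xi.\tag3$$
*On all of $\mathbb C^p\otimes\mathcal R$,*
$$\|C^\dagger J-(J-\bar J)B^\dagger\|\le\xi .\tag4$$

*Proof.* For $x\notin S$, sorting colorings by the color of $x$ gives
$$J|S\cup\{x\}\rangle=h^{-1/2}\sum_i\omega^{f_i(x)}(J-J_i)|S\rangle .$$
Let $\Pi_x$ project onto the sets containing $x$. Up to sign, the operator in (3) is then
$$(hp)^{-1/2}\sum_i\sum_x|x\rangle\,\omega^{f_i(x)}(J-J_i)\Pi_x .$$
Since $\sum_x\Pi_x\le Kr$ on the given span, each inner sum has norm at most $\sqrt{Kr}$. The total is at most $\sqrt{hKr/p}\le\xi$.

For (4), expand
$$C_i^\dagger J|x\rangle|S\rangle=p^{-1/2}h^{-|S|/2}\sum_{\mathbf S}\omega^{-f_i(x)}\chi_{\mathbf S}.$$
The terms with $x\in S_i$ sum to $h^{-1/2}(J-J_i)B^\dagger|x\rangle|S\rangle$. The other terms define an operator of norm at most $L^{-1/2}$, by Lemma 2(2) and because $S$ has at most $h^{|S|}$ colorings. Summing over $i$ with weight $h^{-1/2}$ leaves an error of at most $\sqrt{h/L}\le\xi$. ∎

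Let $w:\mathbb Z_{\ge0}\to[0,1]$ satisfy $w(0)=1$ and vanish above $Kr$. It acts on $\mathcal R$ by $w|S\rangle=w(|S|)|S\rangle$. Put $w_+(n)=w(n+1)$, so that $wB=Bw_+$.

The next lemma involves a second set of blocks $G'$, whose objects carry primes. We take $G'=G$ everywhere except in the testing bound of Section VIII.

**Lemma 4** (Commutator). *Let $\Gamma=JwJ'^\dagger$. Suppose that $\beta_h(n),\beta_{h'}(n)\le\beta$ whenever $w_+(n)\ne0$. Then*
$$\Gamma C'-C\Gamma=h^{-1/2}\sum_{i\in G}C_iX_i+E,\qquad X_i=J(w_+-w)J'^\dagger+Y_i,$$
*where $\|E\|\le2\xi$ and $\|Y_i\|\le2\sqrt\beta$.*

*Proof.* By the adjoint of (4), $\Gamma C'$ is within $\xi$ of
$$JwB(J'-\bar J')^\dagger=JBw_+(J'-\bar J')^\dagger .$$
By (3), this is within $\xi$ of $h^{-1/2}\sum_iC_i(J-J_i)w_+(J'-\bar J')^\dagger$. Subtracting $C\Gamma$ gives the claim with
$$Y_i=-J_iw_+(J'-\bar J')^\dagger-Jw_+\bar J'^\dagger .\qquad∎$$

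The form of this commutator matters as much as its norm. Up to $E$, it points along the planted atoms of $G$. A query cannot have large overlap with all planted atoms at once, so its progress is shared among the choices of $G$.

### C. The progress of an algorithm

Consider a $T$-query algorithm that outputs $k$ atoms, with all measurements deferred to the end. Its state after $\tau$ queries, as a function of $f_1,\dots,f_K$, is a unit vector $\psi_\tau\in\mathcal H\otimes\mathcal L_{[K]}$.

We may take every query to be controlled. It then equals $I-2MM^\dagger$, where the isometry $M$ multiplies by the vector $|1\rangle\otimes u$. We suppress the control qubit below. Put $\phi_\tau=M^\dagger\psi_\tau$. We say that the algorithm *hits* $G$ if it outputs the planted atom of some block in $G$.

**Lemma 5** (Progress). *Fix $h$ and $w$, and take $G'=G$ in Lemma 4. Suppose that $\|X_i\phi_\tau\|\le\Delta$ for all $G$ of size $h$, all $i\in G$, and all $\tau<T$. Then, for a uniformly random $G$ of size $h$,*
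$$\Pr[\text{hit }G]\le\frac{2k}L+8\epsilon T\Big(\frac{\Delta h}K+3\xi\Big).$$

*Proof.* Fix $G$ and let $W_\tau=\langle\psi_\tau,\Gamma\psi_\tau\rangle$. The operator $\Gamma$ fixes the constant function $J|\emptyset\rangle$, so $W_0=1$. Gates that do not depend on the input commute with $\Gamma$.

*One query.* Write $\psi_\tau=\psi^\perp+M\phi_\tau$, where $M^\dagger\psi^\perp=0$. The query changes the sign of the second term. Hence
$$W_\tau-W_{\tau+1}=4\,\mathrm{Re}\,\langle\psi^\perp,(\Gamma M-M\Gamma)\phi_\tau\rangle .$$
By (2), $M$ is the sum of three terms: a term independent of $(f_i)_{i\in G}$, the term $-\epsilon\sqrt{h/(2K)}\,C$, and a normalization error of norm at most $\epsilon\xi/\sqrt2$. The first term commutes with $\Gamma$. Lemma 4 now gives
$$|W_\tau-W_{\tau+1}|\le\frac{4\epsilon\Delta}{\sqrt{2K}}\sum_{i\in G}\|C_i^\dagger\psi^\perp\|+12\epsilon\xi .$$

*Averaging.* The vector $\psi^\perp$ does not depend on $G$. By (1), $\sum_{i=1}^K\|C_i^\dagger\psi^\perp\|^2\le2$, and so $\sum_{i=1}^K\|C_i^\dagger\psi^\perp\|\le\sqrt{2K}$. Each $i$ lies in $G$ with probability $h/K$. Therefore
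$$\mathbb E_G[1-W_T]\le4\epsilon T(\Delta h/K+3\xi).\tag5$$

*The output.* Let $\Pi_J$ project onto the range of $J$. For a state in this range, Lemma 2(1) shows that the leading coefficients $(a_i)_{i\in G}$ are uniform and independent of the output. Each output atom belongs to at most one block, so such a state hits $G$ with probability at most $k/L$.

Since $\Gamma\le\Pi_J$, we have $\|(I-\Pi_J)\psi_T\|^2\le1-W_T$. The probability of hitting $G$ is thus at most
$$\big(\sqrt{k/L}+\sqrt{1-W_T}\big)^2\le2k/L+2(1-W_T).$$
Averaging over $G$ and using (5) completes the proof. ∎

### D. The lower bound

**Theorem 6** (Cost of $k$ atoms). *Let $s$ be drawn as in (2).*

1. *For $1\le k\le K$, an algorithm that outputs $k$ distinct planted atoms with probability at least $2/3$ makes*
$$T\ge\frac r{500\,\epsilon}\,k^{2/(r+2)}K^{r/(r+2)}$$
*queries.*
2. *Let $\epsilon=1$ and $\delta\in(0,1)$. If an algorithm makes $T\le(1-\delta)Kr$ queries and outputs one atom, that atom is planted with probability at most $16Kr\,e^{-\delta^2r/4}+25Kr\xi$.*

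*Proof.* 1) Take
$$h=\lceil K/k\rceil,\qquad n_0=\tfrac r{11}h^{r/(r+2)},\qquad w(n)=\max\{0,1-n/n_0\}.$$
For $n\le n_0$,
$$\beta_h(n)\le\Big(\frac{en_0}{rh}\Big)^r\le4^{-r}h^{-2r/(r+2)}.$$
Since $|w_+-w|\le1/n_0$ and $2^{1-r}\le1/r$, we obtain
$$\|X_i\|\le\Delta:=\tfrac{12}r\,h^{-r/(r+2)}.\tag6$$
A random $G$ misses $k$ given blocks with probability at most $(1-k/K)^h\le1/e$. Lemma 5 therefore yields
$$0.42\le\tfrac23(1-e^{-1})\le0.02+100\,\epsilon T\,\frac{h^{2/(r+2)}}{rK}.$$
The claim follows from $h\le2K/k$.

2) Take $h=K$, and let $w(n)$ be $1$ for $n\le T$ and $0$ otherwise. Then $w_+-w$ is supported on $n=T$.

Say that a function has *charge* $\ell$ if adding any $c\in\mathbb F_p$ to all the $f_i$ multiplies it by $\omega^{\ell c}$. Functions whose charges differ modulo $p$ are orthogonal. The state $s$ has charge $1$, so $U_s$ is a sum of terms with charges $0$ and $\pm1$. For $\tau<T$, the vector $\phi_\tau$ is thus a sum of terms with charges in $[-T,T-1]$.

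On the other hand, $J|S\rangle$ has charge $|S|$, and $2T<p$. Hence $(w_+-w)J^\dagger\phi_\tau=0$, and only $Y_i$ contributes to $X_i\phi_\tau$. For $n\le T$, the Chernoff bound gives
$$\beta_K(n)\le\big(e^\delta(1-\delta)\big)^r\le e^{-\delta^2r/2}.$$
Apply Lemma 5 with $k=1$ and $\Delta=2e^{-\delta^2r/4}$, and use $2/L\le\xi$. ∎

## V. Quantum algorithms background

The upper bounds use three standard tools. To *flag* a subspace or a vector means to apply a NOT gate controlled on its projector.

**Lemma 7** (Quantum union bound [19]). *Suppose that each of the projectors $P_1,\dots,P_m$ accepts a state with probability at least $1-\varepsilon_j$, respectively. If they are measured in sequence on one copy of that state, all accept with probability at least $1-4\sum_j\varepsilon_j$.*

**Lemma 8** (Threshold projection and fixed-point amplification [20, Theorems 31 and 27, arXiv version]).

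1. *Let $F$ have a block-encoding with normalization $\sigma_0$, and no singular value in $(\sigma/2,\sigma)$. Then $O((\sigma_0/\sigma)\log(1/\varepsilon))$ uses of the encoding and its inverse flag, to error $\varepsilon$, the span of the right singular vectors with singular value at most $\sigma/2$.*
2. *Suppose that one can flag a unit vector $\psi$ and the range of a projector $\Pi$ with $\|\Pi\psi\|\ge\gamma$. Then $O(\log(1/\varepsilon)/\gamma)$ flags map $\psi$ to within $\varepsilon$ of $\Pi\psi/\|\Pi\psi\|$.*

## VI. A matching algorithm

Fix $\rho>1$, and put $r=\lfloor\rho\rfloor$ and $t=r+1$. Let $D$ be any dictionary with incoherence at most $\mu$ and $m\le\mu^{-2\rho}$ atoms.

The algorithm keeps a pool of copies of $s$. It gradually biases the pool towards configurations in which $t$ registers hold the same atom, and then reads off those atoms.

### A. Comparing registers

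Absorb the phases $z_j$ into the atoms, which leaves their projectors unchanged. The columns $e_j$ of $D_\Lambda(D_\Lambda^\dagger D_\Lambda)^{-1/2}$ are an orthonormal basis of $V=\mathrm{span}\{d_j:j\in\Lambda\}$. By (1), $\|e_j-d_j\|\le K\mu$, and a flat $s$ is within $2K\mu$ of
$$s_0=K^{-1/2}\sum_{j\in\Lambda}e_j .$$

Give each data register an additional empty state $e_0$, orthogonal to the ambient space. Conjugating a known transposition by $U_s\oplus1$ gives the reflection that exchanges $e_0$ and $s$. This *exchange gate* costs two queries.

The ideal *comparison gate* acts on $e_{j_1}\otimes\dots\otimes e_{j_t}$ and an output register. It XORs $j$ into the output if $j_1=\dots=j_t=j\in\Lambda$, and otherwise does nothing.

**Lemma 9** (Comparison gate). *A circuit that depends only on $D$ implements the comparison gate on $(V\oplus\mathbb Ce_0)^{\otimes t}$ with error at most*
$$(K+1)^{t/2}\Big(4\sqrt{m\mu^{2t}+t\mu^2}+2tK\mu\Big).$$

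*Proof.* Coherently measure the $m$ projectors $(d_jd_j^\dagger)^{\otimes t}$ in sequence. XOR the first accepted index, if any, into the output, and uncompute.

Consider an input $d_{j_1}\otimes\dots\otimes d_{j_t}$. An index outside the tuple accepts it with probability at most $\mu^{2t}$. An index inside the tuple accepts it with probability $1$ if the tuple is constant, and at most $\mu^2$ otherwise. If some register is empty, no index accepts.

By Lemma 7, the circuit errs on such an input by at most $4\sqrt{m\mu^{2t}+t\mu^2}$ in norm. Replacing each $d_j$ by $e_j$ adds at most $2tK\mu$. Cauchy–Schwarz over the $(K+1)^t$ basis vectors gives the claim. ∎

Since $m\mu^{2t}\le\mu^{2(t-\rho)}$ and $t>\rho$, this error is below any prescribed power of $1/K$ once $\mu\le K^{-c_\rho}$ for a large enough $c_\rho$. We first analyze an *ideal circuit*, with exact comparison gates and with $s_0$ in place of $s$. Its data registers stay in $V\oplus\mathbb Ce_0$.

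### B. The biased pool

A symmetric state of a variable number of registers is described by the occupation numbers of the labels $j\in\Lambda$. This is the usual identification
$$\bigoplus_{n\ge0}\mathrm{Sym}^n(V)=\bigotimes_{j\in\Lambda}\ell^2(\mathbb Z_{\ge0}).$$
Set
$$\alpha=(k/K)^{1/(r+2)},\qquad\nu=K\alpha^2=k^{2/(r+2)}K^{r/(r+2)},\qquad\lambda_*=\alpha^{-r}=\nu/k .$$

Let $\varphi_1=e^{-\alpha^2/2}\sum_n\alpha^n|n\rangle/\sqrt{n!}$ be the coherent state, and let $\hat a|n\rangle=\sqrt n\,|n-1\rangle$. For $1\le\lambda\le\lambda_*$, let $R_\lambda$ multiply $|n\rangle$ by $\sqrt\lambda$ if $n\ge t$, and by $1$ otherwise. Define
$$\varphi_\lambda=\frac{R_\lambda\varphi_1}{\|R_\lambda\varphi_1\|},\qquad\Phi_\lambda=\varphi_\lambda^{\otimes K},$$
$$F_\lambda=R_\lambda(\hat a-\alpha)R_\lambda^{-1},\qquad\mathcal F_\lambda=\sum_{j\in\Lambda}e_j\otimes F_\lambda^{(j)},$$
where $F_\lambda^{(j)}$ acts on the occupation of label $j$.

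**Lemma 10** (Gap and size of the pool). *We have $\mathcal F_\lambda\Phi_\lambda=0$. Every $\psi$ with bounded total occupation satisfies*
$$\|\mathcal F_\lambda\psi\|\ge\lambda^{-1/2}\,\mathrm{dist}(\psi,\mathbb C\Phi_\lambda).\tag7$$
*In the state $\Phi_\lambda$, the total occupation is at least $\bar n$ with probability at most $e^{10\nu}2^{-\bar n}$.*

*Proof.* The displaced number operator $(\hat a-\alpha)^\dagger(\hat a-\alpha)$ has spectrum $\mathbb Z_{\ge0}$ and kernel $\mathbb C\varphi_1$. Thus $F_\lambda\varphi_\lambda=0$. Since $I\le R_\lambda\le\sqrt\lambda\, I$, for one label we have
$$\|F_\lambda\psi\|\ge\|(\hat a-\alpha)R_\lambda^{-1}\psi\|\ge\mathrm{dist}(R_\lambda^{-1}\psi,\mathbb C\varphi_1)\ge\lambda^{-1/2}\,\mathrm{dist}(\psi,\mathbb C\varphi_\lambda).$$
Let $\pi_j$ project label $j$ onto $\varphi_\lambda$. These projectors commute, so $\sum_j(I-\pi_j)\ge I-\prod_j\pi_j$. Summing the squared one-label bounds proves (7).

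The occupation $n$ of one label satisfies
$$\mathbb E\,2^n\le e^{\alpha^2}+e^2\lambda\alpha^{2t}\le e^{10\alpha^2},$$
because $\lambda\alpha^{2t}\le\alpha^{r+2}\le\alpha^2\le1$. Independence and Markov's inequality give the tail bound. ∎

Take $\bar n=\lceil15\nu+c\log K\rceil$, where $c$ is a large constant depending on $r$. The tail probability is then at most $K^{-c}$. We store the pool in $\bar n$ registers, with the occupied ones first. Membership in this truncated symmetric space can be flagged without queries.

**Lemma 11** (Recognizing the pool). *The ideal circuit can flag a vector within $K^{-\Omega(c)}$ of $\Phi_\lambda$, to error $K^{-\Omega(c)}$, using $O_c(\sqrt{\bar n\lambda}\log K)$ exchange gates and $K^{O_{r,c}(1)}$ comparison gates.*

*Proof.* On $\mathrm{Sym}^n(V)$, the operator $\sum_je_j\otimes\hat a^{(j)}$ equals $\sqrt n\,\mathsf{Move}$. Here $\mathsf{Move}$ transfers the last occupied register to a spare register. Conjugation by $R_\lambda$ changes only the transition from occupation $r+1$ to $r$. Hence, on $\mathrm{Sym}^n(V)$,
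$$\mathcal F_\lambda=\sqrt n\,Z_\lambda\,\mathsf{Move}-\sqrt\nu\;s_0\otimes I,$$
where $Z_\lambda$ multiplies by $\lambda^{-1/2}$ if the label in the spare register occurs exactly $r$ times in the remaining pool, and by $1$ otherwise.

That condition holds precisely when exactly one $r$-subset of the pool passes the comparison together with the spare register. So $Z_\lambda$ has a block-encoding with $O(\bar n^r)$ comparison gates. The second term needs one exchange gate. A linear combination block-encodes $\mathcal F_\lambda$ on the truncated space with normalization $2\sqrt{\bar n}$.

Apply $\mathcal F_\lambda$ to the truncation of $\Phi_\lambda$. All terms cancel except $-\sqrt\nu\,s_0$ tensored with the component of total occupation $\bar n$. This term has norm at most $\sqrt\nu K^{-c/2}$.

Since $\nu,\lambda\le K$, the smallest singular value is $K^{-\Omega(c)}\le\lambda^{-1/2}/2$. By (7), its singular vector is within $K^{-\Omega(c)}$ of $\Phi_\lambda$ up to phase, and all other singular values are at least $\lambda^{-1/2}$. Lemma 8(1) completes the proof. ∎

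### C. Recovering the atoms

**Theorem 12** (Finding $k$ atoms). *For every $\rho>1$ there is a constant $c_\rho$ with the following property. Let $r=\lfloor\rho\rfloor$, $K\ge2$, $1\le k\le K$, $0<\mu\le K^{-c_\rho}$ and $m\le\mu^{-2\rho}$. Then*
$$Q_k(K,m,\mu)=O_\rho\big(k^{2/(r+2)}K^{r/(r+2)}\log^4K\big).$$
*For $k=1$, the same bound holds for all $K$-sparse states, flat or not.*

*Proof.* *Initialization.* The unbiased pool is
$$\Phi_1=e^{-\nu/2}\sum_n\nu^{n/2}s_0^{\otimes n}/\sqrt{n!}.$$
To prepare its truncation, create a superposition over $n$, fill the first $n$ registers, and erase $n$ by counting the occupied registers. This takes $\bar n$ controlled exchange gates.

*Annealing.* Let $q=\Pr[\mathrm{Poisson}(\alpha^2)\ge t]$, so that $\alpha^{2t}/(e\,t!)\le q\le\alpha^{2t}/2$. We can write
$$\varphi_\lambda=\cos\vartheta\,\varphi_{<t}+\sin\vartheta\,\varphi_{\ge t},\qquad\tan^2\vartheta=\frac{\lambda q}{1-q}\le\frac kK,$$
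where the orthonormal vectors $\varphi_{<t}$ and $\varphi_{\ge t}$ do not depend on $\lambda$.

Go from $\lambda=1$ to $\lambda_*$ in at most $\lceil\sqrt k\rceil$ steps, each increasing $\vartheta$ by at most $K^{-1/2}$. Consecutive pools have overlap at least $\cos^K(K^{-1/2})\ge1/2$. By Lemmas 8(2) and 11, each step can be performed to error $K^{-\Omega(c)}$ with $O_c(\log K)$ flags. Since $k\lambda_*=\nu$, the number of exchange gates is
$$O_c\big(\bar n+\sqrt{k\bar n\lambda_*}\,\log^2K\big)=O_c(\nu\log^3K).$$

*Readout.* Apply the comparison gate to every $t$-subset of the pool and measure the outputs. This lists the labels with occupation at least $t$. In $\Phi_{\lambda_*}$, each label is listed independently with probability
$$\sin^2\vartheta\ge\frac{\lambda_*q}2\ge\frac k{2e\,t!\,K}.$$
Split $\Lambda$ into $k$ parts of size at least $K/(2k)$. One run lists a label from any given part with probability $\Omega_r(1)$. Hence $O_r(\log K)$ runs list a label from every part with probability at least $0.9$.

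*Errors.* Choose $c$ so that all truncation and amplification errors together reduce the success probability by at most $0.1$. The ideal circuit contains $K^{O_r(1)}$ exchange and comparison gates. Replacing $s_0$ by $s$ changes an exchange gate by $O(K\mu)$. By Lemma 9 and a telescoping sum, a large enough $c_\rho$ makes the real circuit lose at most another $0.1$.

*Arbitrary coefficients, $k=1$.* Write $s=\sum_jy_je_j$ and take $s_0=s$. Use only $\lambda=1$, with amplitude $\sqrt\nu\,y_j$ in place of $\alpha$ for label $j$. The gap is still $1$ and the total occupation is $\mathrm{Poisson}(\nu)$, so Lemma 11 still applies.

Label $j$ has occupation at least $t$ with probability at least $\min\{1,\nu|y_j|^2\}^t/(e\,t!)$. By convexity and independence, some label does so with probability $\Omega_r(\nu^{r+1}K^{-r})=\Omega_r(1/\nu)$. Comparison gates flag this event. Lemma 8(2) amplifies it with $O_r(\sqrt\nu)$ flags, each costing $O_r(\sqrt{\bar n}\log K)$ queries. ∎

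## VII. Tight bounds

We now fit the hard dictionaries to given values of $m$ and $\mu$.

**Theorem 13** (Staircase of exponents). *Fix a non-integer $\rho>1$ and let $r=\lfloor\rho\rfloor$. There is a constant $c_\rho$ such that, for $K\ge2$, $1\le k\le K$ and $0<\mu\le K^{-c_\rho}$,*
$$\tfrac r{500}\,k^{\frac2{r+2}}K^{\frac r{r+2}}\ \le\ Q_k(K,\mu^{-2\rho},\mu)\ \le\ O_\rho\big(k^{\frac2{r+2}}K^{\frac r{r+2}}\log^4K\big).$$

*Proof.* The upper bound is Theorem 12. For the lower bound, take $L=100K^3r^2$ and a prime $p\in[r^2\mu^{-2},2r^2\mu^{-2}]$, so that $r/\sqrt p\le\mu$. For large $c_\rho$ we have $p\ge Kr^2L$. Since $r<\rho$, we also have $KLp^r+1\le\mu^{-2\rho}$. Apply Theorem 6(1) with $\epsilon=1$. ∎

**Theorem 14** (All or nothing). *Fix $\delta\in(0,1)$. Consider a sequence of parameters with $K\ge2$, $m=\mu^{-2\rho}$, and*
$$\frac\rho{\log K}\to\infty,\qquad\frac{\log(1/\mu)}{\log(K\rho)}\to\infty .$$

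1. *There are dictionaries with at most $m$ atoms and incoherence at most $\mu$, and distributions on their flat $K$-sparse states, for which any algorithm with at most $(1-\delta)K\rho$ queries names a support atom with probability $o(1)$.*
2. *In every dictionary with these parameters, $\lfloor(1+\delta)K\rho\rfloor$ copies of any flat $K$-sparse state determine its whole support with probability $1-o(1)$.*

*In particular, $Q_k(K,m,\mu)=(1+o(1))K\rho$ uniformly in $1\le k\le K$.*

*Proof.* 1) Take $r=\lfloor(1-\delta/2)\rho\rfloor$, $L=100(Kr)^4$, and a prime $p\in[r^2\mu^{-2},2r^2\mu^{-2}]$. Eventually $p\ge Kr^2L$ and
$$\log(KLp^r+1)=(1+o(1))\,r\log\mu^{-2}\le\log m .$$
Eventually also $(1-\delta)\rho\le(1-\delta/2)r$. Theorem 6(2) bounds the success probability by $16Kr\,e^{-\delta^2r/16}+O(1/r)=o(1)$.

2) Let $n=\lfloor(1+\delta)K\rho\rfloor$ and $\ell=\lceil(1+\delta/2)\rho\rceil$. For each $j$ in turn, measure the projector onto the eigenvalues at least $\ell$ of $\sum_{v=1}^n(d_jd_j^\dagger)^{(v)}$, where $v$ indexes the copies. Output the accepted indices.

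On $s^{\otimes n}$, this observable is distributed as $\mathrm{Bin}(n,|\langle d_j,s\rangle|^2)$. By (1), the squared overlap is at least $(1-3K\mu)/K$ on the support and at most $2K\mu^2$ off it. Lemma 7, the Chernoff bound, and $n/\ell\le2K$ bound the failure probability by
$$4Ke^{-\Omega(\delta^2\rho)}+4m(4eK^2\mu^2)^\ell\le o(1)+4\mu^{(\delta-o(1))\rho}=o(1).\qquad∎$$

## VIII. Limits on improving QOMP

The main application in [1] has $m=O(N)$ and $K=\mathrm{polylog}(N)$. The hard instances fit in this regime, and they need only $\mu=1/\mathrm{poly}(K,\log N)$.

**Corollary 15** (Limits for single steps). *Let $N$ be large, let $2\le K\le2^{\sqrt{\log N}}$, and put*
$$T_*=\frac{K\log N}{\log(K\log N)}.$$
*There is an explicit dictionary spanning $\mathbb C^N$, with at most $2N$ atoms and incoherence at most $1/(10K^2)$, in which the following bounds hold for all $\epsilon\in(0,1)$ and success probability $2/3$.*

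1. *Given one atom of a $(K+1)$-sparse state that leaves a residual of norm $\epsilon$, finding another support atom takes $\Omega(T_*/\epsilon)$ queries.*
2. *Finding an atom whose absolute correlation with a $K$-sparse state is within $1/(2\sqrt K)$ of the largest takes $\Omega(T_*)$ queries.*
3. *Preparing a state with squared overlap at least $2/3$ with the normalized coefficient vector of a $K$-sparse state takes $\Omega(T_*)$ queries.*
4. *Deciding whether a state is $(K+1)$-sparse or at distance at least $\epsilon/2$ from every $(K+1)$-sparse vector takes $\Omega(T_*/\epsilon)$ queries.*

*Proof.* Use $D(4K,r,L,p)$ with the smallest allowed $L$ and $p$, so that $p=O((Kr)^4)$. Take $r=\lfloor c_0\log N/\log(K\log N)\rfloor$, with a constant $c_0$ small enough that $p^{r+1}\le N$. Add atoms that extend $d_\star$ to an orthonormal basis of the complement of $\mathbb C^p$ in $\mathbb C^N$.

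The result has at most $2N$ atoms and the stated incoherence. It spans $\mathbb C^N$, because varying $b_1$ alone gives a basis of $\mathbb C^p$. Since $r=\Omega(\log K)$, we have $rK^{r/(r+2)}=\Omega(T_*)$.

1) Apply Theorem 6(1) to the first $K$ blocks, with $k=1$.

2, 3) Take the same instances with $\epsilon=1$. The correlations of planted atoms exceed all others by at least $(1-2\xi)/((1+\xi)\sqrt K)>1/(2\sqrt K)$. So the atom in item 2 is planted. Measuring the state in item 3 gives a planted atom with probability at least $2/3$.

4) Let $G=[K]$ and $G'=[4K]$. Define $s$ and $s'$ as in (2), using the blocks in $G$ and $G'$ respectively. The state $s$ is $(K+1)$-sparse. Any $(K+1)$-sparse vector omits at least $2K$ of the $4K$ planted atoms of $s'$, so by (1) its distance from $s'$ exceeds $\epsilon/2$.

Take $w$ as in Theorem 6(1) with $h=K$, and put $\Gamma=JwJ'^\dagger$. The estimate of $\beta_h$ in that proof also bounds $\beta_{h'}$. So (6) holds, with $\Delta=12/(rK^{r/(r+2)})\ge\xi$, for both orders of $G$ and $G'$. By (1),
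$$\Big\|h^{-1/2}\sum_iC_iX_i\Big\|\le\sqrt2\max_i\|X_i\|.$$
Lemma 4 therefore shows that $\Gamma M'-M\Gamma$ and $\Gamma^\dagger M-M'\Gamma^\dagger$ both have norm $O(\epsilon\Delta)$.

Let $\psi_\tau$ and $\psi'_\tau$ be the states of the tester on the two distributions. The quantity $\langle\psi_\tau,\Gamma\psi'_\tau\rangle$ starts at $1$. A query changes it by at most
$$2\|\Gamma M'M'^\dagger-MM^\dagger\Gamma\|=O(\epsilon\Delta).$$
The contraction $\Gamma$ commutes with the final measurement. Splitting by its two outcomes bounds the final modulus by $2\sqrt2/3$. Hence $T=\Omega(1/(\epsilon\Delta))=\Omega(T_*/\epsilon)$. ∎

The $(K+1)$-sparse instances satisfy the hypotheses of [1, Theorem 40] with $\eta=\gamma=1/2$. Item 1 thus bounds any replacement for a QOMP iteration.

Item 2 concerns atom selection to accuracy $\epsilon_i$, which takes $\widetilde O(\sqrt m/\epsilon_i)$ state queries in [1, Theorem 33]. Take $\epsilon_i=1/(4\sqrt K)$ and the largest allowed $K$. It follows that this cost cannot be improved to $\mathrm{polylog}(m)/\epsilon_i^{2-\delta}$ for any fixed $\delta>0$.

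Item 3 shows that the $\widetilde O(\sqrt K)$ cost of the coefficient state in [1, Lemma 42] depends on knowing the support. Without the support, asking for a quantum output does not avoid a cost linear in $K$.

## IX. Conclusion

Incoherence makes every small set of atoms nearly orthonormal, but an incoherent dictionary can still be much harder to search than a basis. For flat states and small enough $\mu$, each additional unit of $\rho$ raises the number of registers that must agree before an atom can be named. This gives the exponents $r/(r+2)$ and, for large $\rho$, a threshold at which the first atom and the whole support appear together.

Some questions remain open. Our matching upper bounds need $\mu$ well below $1/K$, and the exact exponents for $\mu=\Theta(1/K)$ or integer $\rho$ are not determined. For $k>1$, we analyzed only flat states. Finally, the algorithm of Section VI optimizes state queries alone and makes $mK^{O_r(1)}$ dictionary queries. It would be useful to know whether it can also achieve the $\sqrt m$ dependence of QOMP.
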